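# Structural Break Detection across All Quantiles with Persistent Covariates: An Extreme Value Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null distribution of Wald and fluctuation statistics for a break in a quantile predictive regression, maximized over the break date and over a continuum of quantile levels with vanishing trimming. One formula holds uniformly from stationary to local unit root predictors, and uniformly in their endogeneity. On a compact set of levels, endogeneity adds $p+2$ effective degrees of freedom, where $p$ is the number of predictors. This happens even under mild integration. When the search extends over all levels, both endogeneity and the local-to-unity coefficients drop out. The resulting test has closed-form critical values and uniformly exact asymptotic size, and needs no instrument, bootstrap or density estimate. At a local unit root it detects slope breaks within a factor $\sqrt{\log\log n}$ of the rate $1/n$.

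**Notation.** We write $d=p+1$, $\bar\tau=\tau(1-\tau)$ and $\log_+=\max(\log,0)$. A level $\tau$ is identified with its logit $v=\log\{\tau/(1-\tau)\}$, so that $dv=d\tau/\bar\tau$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The variable $\mathcal G$ has distribution function $\exp(-e^{-x/2})$.

## 1 Introduction

Tests of parameter stability in predictive regressions are hard to calibrate when the predictors are persistent and their innovations are correlated with the regression error. With a local unit root (LUR), the usual null limits depend on coefficients that cannot be estimated consistently.

Katsouris (2023) studies this problem for regression quantiles and poses two hypotheses: stability at one level (Hypothesis A), and stability over a range of levels (Hypothesis B). For Hypothesis A he finds Brownian bridge limits under mild integration (MI). Under LUR his limits are nonpivotal, with or without the IVX instruments of Phillips and Magdalinos (2009). For Hypothesis B he proposes a double supremum over dates and levels, but gives no limit theory.

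We determine the law of that double supremum when the trimming fraction vanishes. There are three contributions.

1. Theorem 1 gives the null distribution under both hypotheses, uniformly in persistence and endogeneity.
2. Corollary 1 shows that a search over all levels removes the nuisance parameters that motivated instrumentation. Only the exponent of persistence remains, and it is easy to estimate.
3. Corollary 2 shows that on a compact set of levels the classical extreme value approximation fails, even for MI predictors. Spurious breaks then concentrate at the end of the sample.

The mechanism is as follows. The supremum is attained near an end of the sample. On a short window a persistent predictor is a random walk, whatever its local-to-unity coefficient. Moreover, almost all levels are extreme on the logit scale, and extreme exceedances are almost uncorrelated with the predictor innovations.

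Section 2 describes the model, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Literature Review

First, Qu (2008) and Su and Xiao (2008) extend the tests of Andrews (1993) to regression quantiles with stationary covariates. Hoga (2026) covers stationary and MI predictors at fixed levels and leaves the LUR case open. Katsouris (2023) also states a pivotal limit for a regression on the instrument itself. That regression leaves the slope times the gap between predictor and instrument in its error, and Lee (2016) introduced it for the null of a zero slope. For conditional means, see Pitarakis (2017), Georgiev et al. (2018) and Andersen and Varneskov (2022).

Second, extreme value limits for maxima over dates go back to Darling and Erdős (1956). Time series versions include Davis, Huang and Yao (1995), Ling (2007) and Hidalgo and Seo (2013). Aue et al. (2008) treat polynomial trends, and Horváth and Trapani (2021) treat possibly nonstationary random coefficient autoregressions. Maxima over levels alone are due to Eicker (1979) and Jaeschke (1979). In these papers the standardized score is approximately Gaussian. Ours is a two-parameter field of Dickey–Fuller type functionals.

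Third, our proofs borrow the likelihood ratio mixtures of Robbins and Siegmund (1970) and Lai and Siegmund (1977), the double-sum method of Pickands (1969), and linearization arguments in the style of Koenker and Portnoy (1987).

## 2 Econometric Environment and Testing Problem

### 2.1 Econometric Model and Assumptions

For $1\le t\le n$, let
$$y_t=\alpha+\beta'x_{t-1}+\eta_t,\qquad x_t=\Phi x_{t-1}+\sum_{j\ge0}\varphi_j\varepsilon_{t-j},\qquad x_0=0,\tag{2.1}$$
with $x_t\in\mathbb R^p$ and $X_t=(1,x_t')'$. The dimension $p$ and a constant $C_0$ are fixed. Everything else may depend on $n$.

**Assumption 1.** For some $m\in[1,n]$, we have $\|\Phi-\mathrm{Id}\|\le C_0/m$ and $\|\Phi^j\|\le C_0e^{-j/(C_0m)}$ for $0\le j\le n$.

This covers stationary predictors ($m=1$) and MI predictors $\Phi=\mathrm{Id}+C/n^{\gamma}$ with $C$ stable ($m=n^\gamma$). It also covers LUR predictors $\Phi=\mathrm{Id}+C/n$ with any matrix $C$ ($m=n$).

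**Assumption 2.**

(i) The pairs $(\eta_t,\varepsilon_t)$ are i.i.d., $E\varepsilon_t=0$, and $\|\varepsilon_t\|_q\le q^{C_0}$ for all $q\ge2$.

(ii) We have $\varphi_0=\mathrm{Id}$, $\sum j\|\varphi_j\|\le C_0$ and $\Omega:=\varphi(1)\mathrm{Var}(\varepsilon_t)\varphi(1)'\ge \mathrm{Id}/C_0$, where $\varphi(1)=\sum\varphi_j$.

(iii) The law $F$ of $\eta_t$ is carried by an open interval, on which it has a positive differentiable density $f$ with $F(1-F)|f'|/f^2\le C_0$.

(iv) Put $U_t=F(\eta_t)$ and
$$\xi_t(\tau)=\frac{\tau-1\{U_t<\tau\}}{\sqrt{\bar\tau}},\qquad \rho(\tau)=\Omega^{-1/2}\varphi(1)E[\varepsilon_t\xi_t(\tau)],\qquad r(\tau)=|\rho(\tau)|.$$
Then $\sup_\tau r(\tau)\le1-1/C_0$.

Condition (iii) is that of Csörgő and Révész (1978). It allows normal, Student and Cauchy errors. The function $r$ measures endogeneity, and (iv) only keeps it away from one. Below, "uniformly" refers to all models satisfying Assumptions 1 and 2.

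### 2.2 Estimation Methodology

The conditional $\tau$-quantile of $y_t$ is $X_{t-1}'\theta(\tau)$, where $\theta(\tau)=(\alpha+F^{-1}(\tau),\beta')'$. Put $f_\tau=f(F^{-1}(\tau))$ and $\psi_\tau(a)=\tau-1\{a<0\}$.

A date $k$ splits the sample into the windows $\mathcal W_1=(0,k]$ and $\mathcal W_2=(k,n]$, with Gram matrices $I_j=\sum_{t\in\mathcal W_j}X_{t-1}X_{t-1}'$. Let $\hat\theta_1(\tau)$, $\hat\theta_2(\tau)$ and $\hat\theta(\tau)$ be ordinary regression quantiles on the two windows and on the full sample.

### 2.3 Testing Hypotheses

The null states that the coefficients are constant over time at every level in a set $\mathcal T$. We study it under (2.1).

- **Hypothesis A.** $\mathcal T=\{\tau_0\}$ for a fixed level $\tau_0$.
- **Hypothesis B.** $\mathcal T=[\iota,1-\iota]\cap(0,1)$, where $\iota\in[0,1/4]$ may depend on $n$.

## 3 Testing for Structural Break across Quantile Levels

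### 3.1 Preliminary Setting

Let $B$ be a standard Brownian motion in $\mathbb R^p$ with first coordinate $B^{(1)}$. Put $Z_t=(1,B_t')'$, $I=\int_0^1ZZ'dt$ and $h_t=Z_t'I^{-1}Z_t$. Coordinates in $\mathbb R^d$ are numbered $0,\dots,p$. Let $\mathsf U$ be uniform on the unit ball of $\mathbb R^d$ and independent of $B$. For $y\ge0$, define
$$\mathcal E_y=\exp\Big(\sqrt y\,\mathsf U'I^{-1/2}\int_0^1Z\,dB^{(1)}-\frac y2|\mathsf U|^2\Big),$$
$$\Psi^+(y)=E\big[\tfrac12h_1\mathcal E_y\big],\qquad \Psi^-(y)=E\big[\{\tfrac12h_0-\sqrt y\,(I^{-1/2}\mathsf U)_1\}\mathcal E_y\big],\qquad\Psi=\Psi^++\Psi^-.$$
The two terms govern false alarms near the start and near the end of the sample. Let $\kappa_p$ be $E(\det I)^{1/2}$ computed with a Brownian motion of dimension $p-1$, so that $\kappa_1=1$.

**Proposition 1.** The functions $\Psi^\pm$ are continuous, $\Psi^+>0$, $\Psi^-\ge0$ and $\Psi(0)=2p+1$. As $y\to\infty$,
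$$\Psi^-(y)\sim\kappa_py^{p/2+1},\qquad\Psi^+(y)=o(y^{p/2+1}).$$

### 3.2 Test Statistics

The standardized fluctuation statistic and the Wald statistic are
$$\mathcal Q_n(k,\tau)=\sum_{j=1}^2\hat M_j'I_j^{-1}\hat M_j,\qquad \hat M_j=\bar\tau^{-1/2}\sum_{t\in\mathcal W_j}X_{t-1}\psi_\tau\big(y_t-X_{t-1}'\hat\theta(\tau)\big),$$
$$W_n(k,\tau)=\frac{\hat f_\tau^2}{\bar\tau}(\hat\theta_1-\hat\theta_2)'(I_1^{-1}+I_2^{-1})^{-1}(\hat\theta_1-\hat\theta_2).$$

Fix a trimming sequence $\ell\le\sqrt n$ with $\log\ell/\log\log n\to\infty$. A pair $(k,\tau)$ is *admissible* if $\tau\in\mathcal T$ and $\bar\tau\min(k,n-k)\ge\ell$. Let $T_n$ be the supremum of either statistic over admissible pairs.

For the Wald statistic only, we assume that $\hat f_\tau/f_\tau=1+o_P(1/\log\log n)$ uniformly, including over admissible levels.

### 3.3 Asymptotic Theory

Put $\nu(u)=(u/2)^{d/2}/\Gamma(d/2+1)$, $\ell_\tau=\ell/\bar\tau$ and
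$$G_n(\tau,u)=\Psi\big(r(\tau)^2u\big)\log_+\frac m{\ell_\tau}+(p+1)\log_+\frac n{\max(m,\ell_\tau)}.$$

**Theorem 1.** Define
$$\Lambda_n(u)=\nu(u)e^{-u/2}\times\begin{cases}G_n(\tau_0,u)&\text{under Hypothesis A},\\[1mm] \dfrac u2\displaystyle\int_{\mathcal T}G_n(\tau,u)\frac{d\tau}{\bar\tau}&\text{under Hypothesis B}.\end{cases}$$
Then, uniformly,
$$\sup_{u\ge1}\big|P(T_n\le u)-e^{-\Lambda_n(u)}\big|\to0.$$

Let $\hat m=\sum|x_{t-1}-\bar x|^2/\sum|x_t-x_{t-1}|^2$, truncated to $[1,n]$.

**Corollary 1 (all levels).** Let $\mathcal T=(0,1)$ and
$$\hat A=(p+1)\log^2\frac n\ell+p\log_+^2\frac{\hat m}\ell,\qquad \hat b=2\log\hat A+(p+3)\log\log\hat A-2\log\Gamma\Big(\frac{p+3}2\Big).$$

(i) Uniformly, $T_n-\hat b\Rightarrow\mathcal G$. Hence the test that rejects when $T_n>\hat b-2\log\{-\log(1-\alpha_0)\}$ has null rejection probability tending uniformly to $\alpha_0$.

(ii) Add $\delta'X_{t-1}1\{t>k_0\}$ to $y_t$. For a nonrandom admissible pair $(k_0,\tau)$, put $\Delta^2=f_\tau^2\,\delta'(I_1^{-1}+I_2^{-1})^{-1}\delta/\bar\tau$. For every $\epsilon>0$,
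$$P\big(\Delta^2\ge(4+\epsilon)\log\log n\ \text{ and the test accepts}\big)\to0.$$
In particular, if $k_0/n$ has a limit in $(0,1)$, a slope break $\delta_\beta$ is detected whenever $nm|\delta_\beta|^2/\log\log n\to\infty$.

**Corollary 2 (compact range).** Fix $\iota>0$, the innovation law and the $\varphi_j$. Let $m=n^\gamma$ with $\gamma\in(0,1]$ and $\log\ell=o(\log n)$, and suppose that $r\not\equiv0$ on $\mathcal T$. Under Hypothesis B,
$$T_n-2\log\log n-(2p+5)\log\log\log n-2\log\Big\{\frac{2^{p/2+1}\kappa_p\gamma}{\Gamma(\frac{p+3}2)}\int_{\mathcal T}r(\tau)^{p+2}\frac{d\tau}{\bar\tau}\Big\}\Rightarrow\mathcal G.$$
Under Hypothesis A, replace $2p+5$ by $2p+3$ and the integral by $r(\tau_0)^{p+2}$. In both cases the maximizing date $\hat k$ satisfies $(n-\hat k)/m\to0$ in probability.

**Remark.** For stationary predictors, Theorem 1 gives the coefficients $p+3$ and $p+1$ in place of $2p+5$ and $2p+3$. In the setting of Corollary 2, stationary critical values therefore reject a true null with probability tending to one.

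## 4 Conclusion

The ordinary double supremum has an explicit null distribution from stationarity to the unit root. Over the full range of levels, it yields a uniformly valid test without instruments.

The results have limits. They exclude conditional heteroskedasticity and predictors with different orders of persistence. Convergence is also slow: the endogeneity term dropped in Corollary 1 is smaller than the leading term only by a factor $(\log\log n)^{O(1)}/\log n$. In moderate samples the full formula $\Lambda_n$ should be preferable. We have not studied finite-sample accuracy.

## 5 Appendix

Constants $c,C>0$ depend only on $p$ and $C_0$ and may change between occurrences. We argue along an arbitrary sequence of models, which gives uniformity.

### 5.1 Proofs of asymptotic theory results

#### 5.1.1 Preliminary bounds

Write $Y\prec a$ if $\|Y\|_q\le q^Ca$ for all $q\ge2$. Then $P(|Y|>\lambda^Ca)\le e^{-\lambda}$ for $\lambda\ge2$. The relation respects sums and products, and a maximum of $n^C$ terms costs a factor $(\log n)^C$.

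For martingale differences $D_t\prec a_t$, Burkholder's inequality gives $\sum D_t\prec(\sum a_t^2)^{1/2}$. We also use the Burkholder–Rosenthal inequality (Hitczenko, 1990):
$$\Big\|\max_k\Big|\sum_{t\le k}D_t\Big|\Big\|_q\le Cq\Big\{\Big\|\Big(\sum E_{t-1}|D_t|^2\Big)^{1/2}\Big\|_q+\big\|\max_t|D_t|\big\|_q\Big\}.\tag{5.1}$$

The coefficient of $\varepsilon_{t-j}$ in $x_t$ has norm at most $\bar a_j=C\sum_{i\le j}e^{-i/(C_0m)}\|\varphi_{j-i}\|$. Here $\bar a_j\le C$, $\sum\bar a_j\le Cm$ and $\sum j\bar a_j\le Cm^2$. With the Beveridge–Nelson decomposition (Phillips and Solo, 1992), this gives
$$x_t\prec\sqrt m,\qquad x_t-x_s-\varphi(1)\sum_{s<i\le t}\varepsilon_i\prec1+\frac{t-s}{\sqrt m}.\tag{5.2}$$

For a window with Gram matrix $I$, put
$$M=\sum X_{t-1}\xi_t(\tau),\qquad\zeta=I^{-1/2}M,\qquad S=|\zeta|^2.$$
Write $S_1,S_2,S_0$ for the values on $\mathcal W_1$, on $\mathcal W_2$ and on the full sample.

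A *family at scale $K$* consists of windows with a common endpoint and lengths in $[K,eK]$. Let the longest start just after $t_0$. The statistic $S$ is invariant under nonsingular linear transformations of the regressors. We may therefore compute $M$ and $I$ from the predictable regressors
$$z_t=K^{-1/2}\Big(1,\ \frac{(x_{t-1}-x_{t_0})'}{\sqrt{K\wedge m}}\Big)'\prec K^{-1/2}.$$

**Lemma 1.** Let $K\ge\ell$ and $2\le\lambda\le(\log n)^2$. With probability at least $1-Ce^{-\lambda}$, every window of the family has $\|I^{-1}\|\le\lambda^C$.

*Proof.* The mean of $\sqrt Kz_t$ is $\prec1$. It therefore suffices to bound the centered Gram matrix $G$ of the predictors on the shortest window below by $\lambda^{-C}K(K\wedge m)\mathrm{Id}$. Let $J$ be a large power of $\lambda$.

Suppose that $m<J^2$. Write $x_t$ as $\varepsilon_t$ plus a predictable term. The $\varepsilon_t$ contribute $K\mathrm{Var}(\varepsilon_t)$ to $G$, up to an error $\prec\sqrt K$. The cross terms are $\prec\sqrt{Km}$, and the remaining term is positive semidefinite. Since $K$ exceeds every power of $\log n$, we obtain $G\ge cK\,\mathrm{Id}$ with the required probability.

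Suppose that $m\ge J^2$. Cut the window into pieces of length $L=\lfloor(K\wedge m)/J\rfloor$ and center within each piece, which decreases $G$. Replace $x_t$ on each piece by the random walk in (5.2). The resulting Gram matrices are independent. By Donsker's theorem, each exceeds $cL^2\mathrm{Id}$ with probability at least $3/4$. Their sum thus exceeds $cKL\,\mathrm{Id}$ with probability at least $1-e^{-cJ}$. The squared replacement errors sum to $\prec K(1+L^2/m)\le CKL/J$, which is negligible for our choice of $J$. ∎

A *unit square* is a set of pairs $(k,v)$, on one side of $n/2$, in which $\log\min(k,n-k)$ and $v$ each range over an interval of length one. We consider only squares that meet the admissible set.

**Lemma 2.** For $2\le\lambda\le\log n$, the following hold on each unit square.

(i) With probability at least $1-Ce^{-\lambda}$, the statistics $S_1$ and $S_2$ change by at most $1/\lambda$ over distances $\lambda^{-C}$.

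(ii) $P\{\sup(S_1+S_2)>\lambda\}\le\lambda^Ce^{-\lambda/2}$.

*Proof.* We have $|\xi_t|\le\bar\tau^{-1/2}$, $\mathrm{Var}\{\xi_t(v)-\xi_t(v')\}\le|v-v'|$ and $K\bar\tau\ge c\ell$. Measure distance in a family by $|k-k'|/K+|v-v'|$. By (5.1), an increment of $(M,I)$ over distance $\delta$ is $\prec\delta^{1/2}+\ell^{-1/3}$.

Apply dyadic chaining in $L^q$, $q\ge8$, down to mesh $\ell^{-2/3}$. Below that mesh, take a maximum over all $k$ and a grid of $v$ with mesh $n^{-2}$. Between adjacent levels of this grid, the oscillation is at most
$$C\bar\tau^{-1/2}\sum|z_t|\big(1\{U_t\text{ lies between the levels}\}+n^{-2}\big),$$
which is $\prec\ell^{-1/3}$ by (5.1). Hence the modulus of continuity of $(M,I)$ satisfies
$$\omega(\delta)\prec\delta^{1/4}+\ell^{-1/6}.\tag{5.3}$$
With Lemma 1, this proves (i).

By (i), it suffices to prove (ii) at a single point. Stack the two windows, and stop if $|z_t|\bar\tau^{-1/2}>\ell^{-1/4}$, an event of probability $O(e^{-\lambda})$. For $|\theta|\le\lambda^C$, the process $\exp\{\theta'M-(1+1/\lambda)\theta'I\theta/2\}$ is then a supermartingale.

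Outside an event of probability $Ce^{-\lambda}$, the quantities $|M|$, $\|I\|$ and $\|I^{-1}\|$ are at most $\lambda^C$. On that event, the maximum of the exponent over a fixed net of $\lambda^C$ values of $\theta$ is at least $(S_1+S_2)/(2+2/\lambda)-1$. Markov's inequality and a union bound finish the proof. ∎

#### 5.1.2 Linearization

**Lemma 3.** Fix $D>0$. With probability tending to one, the following holds for both windows of every admissible pair, for the full sample, and for all $|g|\le(\log n)^D$:
$$\frac{I^{-1/2}}{\sqrt{\bar\tau}}\sum X_{t-1}\psi_\tau\Big(y_t-X_{t-1}'\Big\{\theta(\tau)+\frac{\sqrt{\bar\tau}}{f_\tau}I^{-1/2}g\Big\}\Big)=\zeta-g+O(\ell^{-1/6}).\tag{5.4}$$
Consequently $\mathcal Q_n$ and $(f_\tau/\hat f_\tau)^2W_n$ both equal $S_1+S_2-S_0+o_P(1)$, uniformly over admissible pairs.

*Proof.* Let $\mathsf L$ denote powers of $\log n$. We may assume throughout that $\sqrt K|z_t|$, $\|I^{-1}\|$ and $|\zeta|$ are at most $\mathsf L$. Write the shift of the fitted quantile as $\sqrt{\bar\tau}z_t'a/f_\tau$, with $|a|\le\mathsf L$.

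Assumption 2(iii) says that $|d\log f_\tau/d\tau|\le C_0/\bar\tau$. Hence the residual is negative exactly when
$$U_t<\tau+\sqrt{\bar\tau}\,z_t'a+O(\mathsf L/K).$$

Omit the remainder and fix $(\tau,a)$. The shift then changes $M$ by $-Ia$ plus a martingale. Its increments and its predictable variation are both at most $\mathsf L\ell^{-1/2}$. By Bernstein's inequality for martingales, it is $O(\ell^{-1/5})$ simultaneously for all windows and all points of a grid of $(\tau,a)$ with mesh $n^{-3}$.

By the same inequality, at every grid point at most $\mathsf L$ of the $U_t$ lie within $O(\mathsf L/K)$ of their thresholds. Each contributes at most $\mathsf L\ell^{-1/2}$. This controls both the omitted remainder and the passage off the grid, and proves (5.4).

The left side of (5.4) is minus a subgradient of the rescaled convex loss. Every minimizer therefore has $g=\zeta+O(\ell^{-1/6})$. Substitute this and (5.4) into the two statistics, using $I_j\le I_1+I_2$. Up to $o(1)$, both become the least squares Chow form $S_1+S_2-S_0$. ∎

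#### 5.1.3 Gaussian approximation

Let $(B_t,W_t(v))$ be a centered Gaussian field with stationary independent increments in $t\in\mathbb R$. Per unit of time,
$$\mathrm{Var}\,B=\mathrm{Id},\qquad\mathrm{Cov}\{W(v),W(v')\}=e^{-|v-v'|/2},\qquad\mathrm{Cov}\{B,W(v)\}=\rho(v).$$
These are the covariances of $(\Omega^{-1/2}\varphi(1)\varepsilon_t,\xi_t(v))$.

On an interval, define $\zeta$ and $S$ from $\int Z\,dW(v)$ and $\int ZZ'dt$, with $B$ measured from the left endpoint. Let $S_t^+(v)$ and $S_t^-(v)$ be the statistics on $[0,t]$ and $[-t,0]$. Let $S_t^\circ(v)=|\mathbf W_t(v)|^2/t$, where $\mathbf W$ consists of $d$ independent copies of $W$.

Let $u\asymp\log\log n$, and let $T=u^A$ for a large constant $A$. Put
$$N=\big\lfloor\min\{\sqrt\ell,\ e^{(\log\log n)^2}\}\big\rfloor,\qquad K_j=\ell(4Ne^T)^j\quad(j\ge1).$$
At either end of the sample, *tile $j$* consists of the end windows with lengths in $[K_j,K_je^T]$ and the levels $\tau\in\mathcal T$ with $K_j\bar\tau\ge\ell$. A tile is *short* if $K_je^T\le m/N$. It is *long* if $K_j\ge mN^3$ and $K_je^T\le n/N$.

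**Lemma 4.** On an enlarged probability space there are independent Gaussian fields, one for each short or long tile, with the following property. Uniformly over these tiles, the statistic of the end window is within $o_P(1)$ of $S^+$ on short left tiles, of $S^-$ on short right tiles, and of $S^\circ$ on long tiles.

*Proof.* Lemmas 1 and 2 hold for the Gaussian fields, with the same proofs and no remainder terms. By Lemma 2(i) with $\lambda=3\log\log n$, it suffices to treat a grid of $v$ with mesh $1/\log n$. There are then $O(\log^3n)$ combinations of a level and a family. Since $N$ exceeds every power of $\log n$, it suffices to approximate the normalized $(M,I)$ at each level with error $O(N^{-c})$ in $L^1$, uniformly over a family.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let independent centered vectors in $\mathbb R^D$ have third absolute moments summing to $\beta_3$. For each $\delta>0$, their sum can be coupled to a Gaussian vector with the same covariance, so that the distance exceeds $3\delta$ with probability at most $Ca(1+|\log a|/D)$. Here $a=D\beta_3\delta^{-3}$ and $C$ is universal.

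In our applications $D$ and the fourth moment of the sum are at most $(\log n)^C$, and $\beta_3\le(\log n)^CN^{-1/2}$. Taking $\delta=N^{-1/8}$ gives mean squared distance $O(N^{-c})$.

Fix a tile. Starting from its end of the sample, cut time into blocks of a common length $b\in[K_j/N,2K_j/N]$. By (5.3), only windows made of whole blocks need be considered.

*Short tiles.* Couple the normalized block sums of $(\Omega^{-1/2}\varphi(1)\varepsilon_t,(\xi_t(v))_v)$ to Gaussian increments, independently across blocks. The moment conditions hold because $b\bar\tau\ge N$. Complete the field within each block from its conditional law.

By (5.2), replacing the predictor by its random walk, frozen at the start of each block, changes $\sqrt Kz_t$ by a predictable term $\prec N^{-1/2}$. Freezing $B$ has the same effect. The difference of the two frozen scores is
$$\sum_i(R_i-B_i)\Delta\xi_i+\sum_iB_i(\Delta\xi_i-\Delta W_i).$$
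Here $R_i,B_i$ are the normalized frozen regressors and $\Delta\xi_i,\Delta W_i$ are the block increments. Both sums are martingales with variance $O(N^{-c})$, so Doob's inequality applies. The Cauchy–Schwarz inequality handles $I$.

*Long tiles.* Take $b$ to be a multiple of $b_0=\lceil mN\rceil$, and cut each block into sub-blocks of length $b_0$. Let $x_t^\circ$ retain only the innovations of the current sub-block. Over one sub-block,
$$\sum E|x_{t-1}-x_{t-1}^\circ|^2\le C\sum(j+1)\bar a_j^2\le Cm^2.$$
The replacement therefore changes the normalized $(M,I)$ by $O(N^{-1/2})$.

The average covariance $\Sigma_*$ of $x^\circ_{t-1}$ over a sub-block satisfies $cm\,\mathrm{Id}\le\Sigma_*\le Cm\,\mathrm{Id}$. For the lower bound, use $\varphi_0=\mathrm{Id}$ when $m$ is bounded. Otherwise, the coefficient of $\varepsilon_{t-j}$ is close to $\varphi(1)$ for $C\le j\le cm$.

Use the regressors $(1,\Sigma_*^{-1/2}x_{t-1}^\circ)$. The sub-block Gram averages are i.i.d. with mean $\mathrm{Id}$ and bounded variance, which handles $I$. The normalized sub-block scores are i.i.d. with the covariance of $\mathbf W$. Their coordinates have fourth moments $O(1+1/(b_0\bar\tau))$. The coupling thus applies to each block, and Doob's inequality sums the errors.

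*Independence.* Replace the Gaussian increments on the block at the end of the sample by independent copies, at a cost $O(N^{-1/2})$. The field of tile $j$ then uses only auxiliary randomness and innovations at distances in $(K_j/N,2K_je^T]$ from its end. These sets of innovations are disjoint. ∎

#### 5.1.4 Proof of Theorem 1

The function $\Lambda_n$ is continuous and vanishes at infinity, and $\Lambda_n(1)\to\infty$. By monotonicity of $P(T_n\le u)$, it suffices to treat sequences $u=u_n$ with $\Lambda_n(u)\to\Lambda\in(0,\infty)$.

Let $V\le2\log n$ be the logit length of the set of admissible levels, with $V=1$ under Hypothesis A. By Proposition 1, $\Psi(y)\asymp1+y^{p/2+1}$. Hence
$$cV(\log n)e^{-u/2}\le\Lambda_n(u)\le Cu^CV(\log n)e^{-u/2}.$$
It follows that $u\asymp\log\log n$ and $V\le Ce^{u/4}$.

By Lemma 3 we may work with $S_1+S_2-S_0$. The admissible pairs outside the short and long tiles are covered by
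$$CV\log n\,(u^2/T+T/\log n)$$
unit squares. For large $A$, Lemma 2(ii) shows that they produce no exceedance of $u-1$, with probability tending to one. They also contribute $o(1)$ to $\Lambda_n(u)$.

On the tiles, $\min(k,n-k)\le n/N$. By (5.3) and Lemma 1, the statistic of the longer window equals $S_0+o_P(1)$ uniformly. Only the end window remains, and Lemma 4 replaces it by independent Gaussian fields.

Let $\pi_i$ be the probability that the field of the $i$th tile exceeds $u$. Then $\max\pi_i\le TVu^Ce^{-u/2}\to0$. Lemmas 6 and 7 below give $\sum\pi_i=\Lambda_n(u)+o(1)$: the two ends together contribute $\Psi^++\Psi^-$ on short tiles and $2\cdot d/2$ on long tiles. Therefore $\prod(1-\pi_i)\to e^{-\Lambda}$.

Replacing $u$ by $u\pm\epsilon$ multiplies $\Lambda$ by $e^{\mp\epsilon/2}$, so the $o_P(1)$ errors do not affect the limit. ∎

#### 5.1.5 Proofs of the corollaries

Hölder's inequality gives $|E[\varepsilon_t1\{U_t\in\mathcal A\}]|\le C|\mathcal A|^{3/4}$. Hence
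$$r(v)\le Ce^{-|v|/4},\qquad|\rho(v)-\rho(v')|\le C|v-v'|^{3/4}.\tag{5.5}$$

*Corollary 1(i).* Levels with $|v|\le4\log u$ contribute $O(u^C\log n)$ to $\int G_n\,dv$. At all other levels, $\Psi(r^2u)\to2p+1$ uniformly. Also $\int\log_+(a\bar\tau)\,dv=\log_+^2a+O(1)$. Thus, for $u\asymp\log\log n$,
$$\int G_n\,dv\sim(p+1)\log^2(n/\ell)+p\log_+^2(m/\ell).$$
Lemma 1 and (5.2) show that the numerator of $\hat m$ has exact order $nm$ in probability. The denominator has exact order $n$, since $x_t-x_{t-1}$ is $\varepsilon_t$ plus a predictable term $\prec1$. So $\log\hat m=\log m+O_P(1)$. Solving $\Lambda_n(u)=e^{-x/2}$ gives the claim.

*Corollary 1(ii).* The critical value is $(4+o(1))\log\log n$. At $k_0$, each window obeys the null model with its own coefficient, and $\zeta_1,\zeta_2=O_P(1)$. Equivariance gives $(f_\tau/\hat f_\tau)\sqrt{W_n}\ge\Delta-O_P(1)$.

For $\mathcal Q_n$, (5.4) and monotonicity of subgradients show that the standardized score at any $g$ has norm at least $\min(|g-\zeta|,\log n)-o(1)$. Any common coefficient has window coordinates with $|g_1|^2+|g_2|^2\ge\Delta^2$. Hence $\sqrt{\mathcal Q_n}\ge\min(\Delta,\log n)-O_P(1)$. For an interior break, Lemma 1 gives $nm|\delta_\beta|^2=O_P(\Delta^2)$ at $\tau=1/2$.

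*Corollary 2.* Insert Proposition 1 into $\Lambda_n$ and solve $\Lambda_n(u)=e^{-x/2}$. All but a vanishing fraction of $\Lambda_n$ comes from $\Psi^-$, that is, from short right tiles. Thus $P(n-\hat k\le m/N)\to1$. ∎

### 5.2 Asymptotic results on stochastic integrals

In the Gaussian model, Lemmas 1 and 2 hold for all $\lambda\ge2$. The supermartingale argument also allows several integrators. Let $\mathcal W_1,\mathcal W_2$ be disjoint intervals, each normalized by its own length. Let $V_1,\dots,V_q$ be independent standard Brownian motions that form a Brownian motion jointly with $B$, where $q\le p+1$. Then
$$P\Big(\sum_{j,i}|\zeta(\mathcal W_j,V_i)|^2>\lambda\Big)\le\lambda^Ce^{-\lambda/2}.\tag{5.6}$$

#### 5.2.1 A truncated exponential moment

Fix a level and rotate $B$ so that $\rho=re_1$. Put $\hat\theta=I^{-1}M$. As the window grows, Itô's formula gives
$$de^{S/2}=e^{S/2}\big(\hat\theta'dM+\tfrac12h\,dt\big),$$
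where $h=Z'I^{-1}Z$ is evaluated at the moving endpoint.

For $S^+$, the process $M$ is a martingale. For $S^-$, put $\check B_t=B_0-B_{-t}$ and $\check W_t=W_0-W_{-t}$. Reversing the Riemann sums gives
$$\int_{-t}^0(B_s-B_0)\,dW_s=-\int_0^t\check B\,d\check W-re_1t.$$
So $M$ acquires a drift in the reversed filtration.

In logarithmic time, $L=e^{S/2}$ is therefore a local martingale plus $\int aL\,ds$. By scaling, the law of $(S,a)$ does not depend on time. In terms of the window $[0,1]$,
$$a^+=h_1/2,\qquad a^-=h_0/2-r\hat\theta_1,\qquad a^\circ=d/2.$$
All moments of $a$ are bounded uniformly in $r$.

Put $H(u)=E[ae^{S/2};S\le u]$ and $\varpi(y)=1+y^{p/2+1}$. Since $S^\circ$ is $\chi^2_d$, we have $H^\circ(u)=\nu(u)\Psi^\circ$ with $\Psi^\circ:=d/2$.

**Lemma 5.** Let $y=r^2u$. As $u\to\infty$, uniformly in $r$,
$$H^\pm(u)=\nu(u)\{\Psi^\pm(y)+o(\varpi(y))\}.$$
Moreover,
$$\lim_{\epsilon\to0}\limsup_{u\to\infty}\sup_r\frac{E[|a^\pm|e^{S/2};(1-\epsilon)u<S\le u]}{\nu(u)\varpi(y)}=0.\tag{5.7}$$

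*Proof.* **Step 1: change of measure.** Let $P_\theta$ have density $\exp(\theta'M-\theta'I\theta/2)$. This is a probability measure because the drift is linear. Gaussian integration in $\theta$ gives
$$H(u)=(2\pi)^{-d/2}\int_{\mathbb R^d}E_\theta[a\sqrt{\det I};S\le u]\,d\theta.\tag{5.8}$$

Write $\theta=(\theta_0,\theta_*')'$, $\mu_t=\theta'Z_t$ and $b=-r\theta_1$. Under $P_\theta$, the processes $\tilde W=W-\int\mu\,dt$ and $\tilde B=B-re_1\int\mu\,dt$ have the original law of $(W,B)$. Moreover,
$$d\mu=-b\mu\,dt+\theta_*'d\tilde B,\qquad\mu_0=\theta_0.\tag{5.9}$$

Let $\|\cdot\|$ be the $L^2[0,1]$ norm. Let $B^{(2)}$ collect the last $p-1$ coordinates of $B$. Let $\Pi$ be the residual after projection on $(1,B^{(2)})$, and let $D^2$ be the Gram determinant of these functions. Then
$$\sqrt{\det I}=D\|\Pi B^{(1)}\|=D\|\Pi\mu\|/|\theta_1|,\qquad E_\theta D=\kappa_p.\tag{5.10}$$

**Step 2: domination.** Let $\Xi$ denote variables whose $P_\theta$-moments on $\{S\le u\}$ are all bounded uniformly in $\theta$, $r$ and $u\ge1$.

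Since $S\ge2\theta'M-\theta'I\theta=\|\mu\|^2+2\int\mu\,d\tilde W$, the exponential supermartingale of $-\frac12\int\mu\,d\tilde W$ gives $E_\theta[e^{\|\mu\|^2/8};S\le u]\le e^{u/4}$. Hence $\|\mu\|^2\le u\Xi$.

Cut $[0,1]$ into $J$ equal pieces and center within each. As in Lemma 1, the resulting Gram matrix of $\tilde B$ exceeds $(c/J)\mathrm{Id}$ for all $J\ge J_0$, where $J_0$ has exponential tails. By Poincaré's inequality, the centered drift $r\int\mu$ has norm at most $r\|\mu\|/J$. Take $J=\max(J_0,\lceil4r^2\|\mu\|^2/c\rceil)$. The centered Gram matrix $G$ of $B$ then satisfies
$$\|G^{-1}\|\le(1+y)\Xi.\tag{5.11}$$
Thus $r|\hat\theta_1|\le r(S\|G^{-1}\|)^{1/2}\le(1+y)\Xi$.

Next, $h_t$ is the maximum of $g(t)^2$ over linear combinations $g$ of $Z$ with $\|g\|=1$. Within distance $1/(1+y)$ of $t$ there is a point where $g^2\le1+y$. Over that distance $B$ oscillates by at most $\Xi$, and the slope vector of $g$ has squared norm at most $\|G^{-1}\|$. So $h_t\le(1+y)\Xi$. With (5.10), we obtain
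$$|a^\pm|\le(1+y)\Xi,\qquad\sqrt{\det I}\le\Xi\sqrt{1+y}/(1+|b|).$$

Now take $J=\lceil1+|b|\rceil$. On the piece starting at $t_j$, (5.9) shows that $\mu_{t_j}+\theta_*'(\tilde B_t-\tilde B_{t_j})$ has at most twice the norm of $\mu$. Centering and summing over the pieces gives $|\theta_*|^2\le\Xi J\|\mu\|^2$. The first piece alone gives $\theta_0^2\le\Xi J\|\mu\|^2$. Both bounds use the inverse moments of Brownian Gram matrices.

Thus $|\theta|^2\le\Xi u(1+|b|)$ on $\{S\le u\}$. For every $q\ge0$, it follows that
$$E_\theta[|a|\sqrt{\det I};S\le u]\le C_q\frac{(1+y)^{3/2}}{1+|b|}\Big\{\frac{u(1+|b|)}{|\theta|^2}\Big\}^q.\tag{5.12}$$

**Step 3: $y$ has a finite limit.** Put $\theta=\sqrt u\,\vartheta$. The bound (5.12) supplies an integrable majorant. For fixed $\vartheta$, the process $B$ converges to the solution of $dB=e_1\sqrt y\,\vartheta'Z\,dt+d\tilde B$. Also $S/u\to\vartheta'I\vartheta$ and $r\hat\theta_1\to\sqrt y\,\vartheta_1$. Step 2 gives uniform integrability.

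Express the limit of (5.8) under Wiener measure by Girsanov's theorem, and substitute $\vartheta=I^{-1/2}\mathsf U$. This gives $H^\pm(u)/\nu(u)\to\Psi^\pm(y)$.

**Step 4: $y\to\infty$.** Put $\theta=ru\vartheta$, so that $d\theta=(uy)^{d/2}d\vartheta$ and $b=-y\vartheta_1$. Divide (5.12) by $\sqrt y$. For $|\vartheta|\le1$, the choice $q=1/4$ gives the majorant $C|\vartheta_1|^{-3/4}|\vartheta_0|^{-1/2}$. For $|\vartheta|>1$, a large $q$ gives $C|\vartheta|^{-q-1}$. Both are integrable.

If $\vartheta_1>0$, then (5.9) is explosive and $\mu_1$ is Gaussian with variance $|\theta_*|^2(e^{2|b|}-1)/(2|b|)$. Since $|b|\|\mu\|\ge|\mu_1|-O_P(|\theta|)$, we get $\|\mu\|^2/u\to\infty$. Hence $P_\theta(S\le u)\to0$.

If $\vartheta_1<0$, then $\mu$ is $\theta_0e^{-bt}$ plus an Ornstein–Uhlenbeck process with rate $b\to\infty$. In probability,
$$\|\mu\|^2/u\to Q:=|\vartheta|^2/(2|\vartheta_1|).$$
By (5.9), $\int_0^t\mu$ is $O(\sqrt{u/y})$ in $L^2$, uniformly in $t$. Integration by parts shows that the projection of $\mu$ on $(1,B^{(2)})$ is uniformly $o_P(\sqrt u)$.

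In the basis $(1,B^{(2)},\mu/\sqrt u)$, the Gram matrix is therefore asymptotically block diagonal and nonsingular. The integrals against $\tilde W$ are $O_P(1)$. Using (5.10) and (5.11), we obtain
$$\frac Su\to Q,\quad\frac{h_0}y\to\frac{\vartheta_0^2}Q,\quad h_1=O_P(1),\quad-\frac{r\hat\theta_1}y\to|\vartheta_1|,\quad\sqrt{y\det I}\to\frac{D\sqrt Q}{|\vartheta_1|}.$$

With $\omega=\vartheta/|\vartheta|$, the variable $a^-\sqrt{\det I/y}$ tends to $D(1+\omega_0^2)\sqrt Q$. The corresponding limit for $a^+$ is zero. Hence
$$H^-(u)\sim\Big(\frac u{2\pi}\Big)^{d/2}\kappa_py^{p/2+1}\int_{\vartheta_1<0,\ Q\le1}(1+\omega_0^2)\sqrt Q\,d\vartheta.$$

In polar coordinates, $|\vartheta|=2Q|\omega_1|$. On the half sphere, $\int|\omega_1|^d\,d\omega=\pi^{p/2}\Gamma(p/2+1)/p!$, and the mean of $\omega_0^2$ under this weight is $1/(2p+2)$. The integral therefore equals
$$\frac{2^d}{p+3/2}\cdot\frac{\pi^{p/2}\Gamma(p/2+1)}{p!}\cdot\frac{2p+3}{2p+2}=\frac{\pi^{d/2}}{\Gamma(d/2+1)}.$$
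So $H^-(u)\sim\nu(u)\kappa_py^{p/2+1}$ and $H^+(u)=o(\nu(u)y^{p/2+1})$.

**Step 5: conclusion.** Steps 3 and 4 hold along arbitrary sequences. A diagonal argument shows that $\Psi^\pm$ are continuous and behave at infinity as stated in Proposition 1. The first claim follows by taking subsequences.

The same dominated convergence arguments apply with $|a|$ and the event $\{(1-\epsilon)u<S\le u\}$. The limiting regions shrink to null sets as $\epsilon\to0$, which proves (5.7). ∎

#### 5.2.2 Exceedances at one level

**Lemma 6.** Let $T=u^A$ with $A$ large. For $\star\in\{+,-,\circ\}$, uniformly in $r$ and in $|\lambda-u|\le\sqrt u$,
$$P\Big(\max_{1\le t\le e^T}S^\star_t\ge\lambda\Big)=T\nu(u)e^{-\lambda/2}\{\Psi^\star(r^2u)+o(\varpi(r^2u))\}.$$
For $\star=\circ$, take $r=0$.

*Proof.* Call the probability $\pi$. Let $\sigma$ be the first logarithmic time at which $S\ge\lambda$. Optional stopping of $L$ gives
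$$e^{\lambda/2}\pi=TH(\lambda)-\int_0^TE[a_sL_s;S_s\le\lambda,\ \sigma\le s]\,ds+O\big(E[L_0\wedge e^{\lambda/2}]\big).$$
By (5.6), the last term is $O(u^C)=o(T)$.

Split the integrand at $S_s=(1-\epsilon)\lambda$. The upper part is controlled by (5.7), which is immediate for $S^\circ$. By Hölder's inequality, the lower part is at most $C_\epsilon e^{(1-\epsilon)\lambda/2}\pi^{1-\epsilon/2}$. This tends to zero, because $\pi\le Tu^Ce^{-\lambda/2}$ by Lemma 2(ii). Lemma 5 completes the proof. ∎

*Proof of Proposition 1.* Continuity and the asymptotics were shown in Step 5. Clearly $\Psi^+>0$. Lemma 6 with $r^2=y/u$ gives $\Psi^-\ge0$.

Let $I(t)$ be the Gram matrix on $[0,t]$. Then $h_1$ is the derivative of $\log\det I(t)$ at $t=1$, and $\det I(t)$ has the law of $t^{2p+1}\det I(1)$. So $Eh_1=2p+1$. Time reversal gives $Eh_0=Eh_1$, and hence $\Psi(0)=2p+1$. ∎

#### 5.2.3 Exceedances over an interval of levels

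**Lemma 7.** Let $\mathcal V$ be an interval with $1\le|\mathcal V|\le Ce^{u/4}$. Uniformly,
$$P\Big(\max_{1\le t\le e^T,\ v\in\mathcal V}S_t^\star(v)>u\Big)=\frac u2T\nu(u)e^{-u/2}\int_{\mathcal V}\{\Psi^\star(r(v)^2u)+o(\varpi(r(v)^2u))\}\,dv.$$

*Proof.* We treat $S^\pm$. For $S^\circ$, replace $Z\,dW$ by $d\mathbf W$, use piecewise constant $\mathbb R^d$-valued functions, and omit $V,V'$ below.

By Lemma 2(i) with $\lambda=2u$, we may restrict $(\log t,v)$ to a grid of mesh $u^{-C}$. Call an event *negligible* if its probability is at most $\exp(-u/2-u^c)$.

Divide $\mathcal V$ into large cells, with lengths in $[u^{-0.98},2u^{-0.98}]$, separated by small cells of length $u^{-0.99}$. Put $w=u^{0.04}$.

**Step 1: decoupling within a cell.** Consider a cell $[v_0,v_0+\delta]$ of either kind, and write $W^0=W(v_0)$. For $\sigma=e^{v-v_0}-1$,
$$W(v)=(1+\sigma)^{-1/2}\{W^0+Y(\sigma)\},$$
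where $Y$ is a Brownian sheet independent of $W^0$.

Let $V$ be the standardized version of $B-\rho(v_0)W^0$, and let $V'$ be an independent copy. By (5.5) and Assumption 2(iv), $e(\sigma):=\mathrm{Cov}\{V,Y(\sigma)\}=O(\delta^{3/4})$. Then
$$Y^*(\sigma)=Y(\sigma)-e(\sigma)\cdot(V-V')$$
is a Brownian sheet independent of $(B,W^0)$.

Write $\zeta_t(\cdot)$ for the standardized score on window $t$ against a given integrator, and put $S_t=|\zeta_t(W^0)|^2$. Let $R$ be the largest of $|\zeta_t(Y^*(\sigma))|/\sqrt\sigma$, $|\zeta_t(V)|$ and $|\zeta_t(V')|$. By (5.6), outside a negligible event,
$$S_t+R^2\le u+w\quad\text{at all grid points.}$$

An exceedance of $u-1$ at $(t,v)$ requires $\sqrt{S_t}+C\sqrt\delta R\ge\sqrt{u-1}$. Together these inequalities force $R^2\le2w$ and $S_t\ge u-w$. So only times in $\mathcal N=\{t:S_t\ge u-w\}$ matter.

For $t\in\mathcal N$ we have $R^2\le2w$. Expanding the square gives
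$$S_t(v)=S_t+2\sqrt u\int g_t\,dY^*(\sigma)-u\sigma+o(1).\tag{5.13}$$
Here $g_t$ is the fitted function $\hat\theta'Z$ at level $v_0$ on window $t$, extended by zero and scaled to unit $L^2$ norm.

**Step 2: the fitted direction barely varies.** Take $t<t'$ in $\mathcal N$. Let $\mathcal H$ consist of the functions that are linear in $Z$ on the smaller window and, separately, on its complement in the larger one. Integration against $W^0$ is a linear functional on $\mathcal H$. Its squared norm is the sum of the statistics of the two pieces. By (5.6), this is at most $u+w$ outside a negligible event.

The functional is at least $\sqrt{u-w}$ at both $g_t$ and $g_{t'}$. The parallelogram law gives $\|g_t-g_{t'}\|^2\le8w/u$.

Let $t^*$ maximize $S_t$. Given $(B,W^0)$, the variable $\sqrt u\int(g_t-g_{t^*})\,dY^*(\sigma)$ is centered Gaussian with variance $O(w\delta)$. It exceeds $u^{-1/4}$ in absolute value with conditional probability at most $\exp(-cu^{0.44})$. Also $P(\mathcal N\ne\emptyset)\le Tu^Ce^{-(u-w)/2}$. Outside a negligible event, we may therefore replace $g_t$ by $g_{t^*}$ in (5.13).

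**Step 3: one cell.** The process $\int g_{t^*}dY^*(\sigma)$ is a standard Brownian motion in $\sigma$, independent of $S_{t^*}$. Up to negligible events and an $o(1)$ change of threshold, the cell has an exceedance exactly when
$$S_{t^*}>u-2\min(\chi,w/2),\qquad\chi=\max_{0\le s\le u(e^\delta-1)}(\mathsf B_s-s/2),$$
where $\mathsf B$ is an independent Brownian motion. Girsanov's theorem gives
$$Ee^{\min(\chi,w/2)}=1+E\min\Big\{\frac w2,\ \max_{s\le u(e^\delta-1)}\Big(\mathsf B_s+\frac s2\Big)\Big\}\sim\frac{u\delta}2.$$

By Lemma 6, the exceedance probability of the cell is
$$\tfrac12u\delta\,T\nu(u)e^{-u/2}\{\Psi^\star(r(v_0)^2u)+o(\varpi(r(v_0)^2u))\}.$$
By (5.5), $\sqrt u\,r(v)$ varies by $o(1)$ across a cell. The sum over large cells is therefore the asserted integral, and the small cells fall within its error term.

**Step 4: pairs of large cells.** Take grid points $(t,v)$ and $(t',v')$ in different large cells, and put $\varrho=e^{-|v-v'|/2}$. If both statistics exceed $u-1$, then integration against each of $W(v)$ and $W(v')$ has squared norm at least $u-1$ on $\mathcal H$.

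For the independent Brownian motions $\{W(v)\pm W(v')\}/\sqrt{2\pm2\varrho}$, the two squared norms then sum to at least $2(u-1)/(1+\varrho)$. By (5.6), this has probability at most $u^Ce^{-u/(1+\varrho)}$.

When $u^{-0.99}\le|v-v'|\le4$, this bound is negligible. When $|v-v'|>4$, it is at most $u^Ce^{-0.88u}$, which remains negligible after multiplication by $|\mathcal V|\le Ce^{u/4}$. The sum over all pairs is thus $|\mathcal V|$ times a negligible probability. Bonferroni's inequality completes the proof. ∎
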